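# Rapid Mixing of Single-Bit Switching over Valid Pairwise Interaction Patterns in NAT Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The structure of a Non-impeding noisy-And Tree (NAT) is determined by its pairwise causal interaction (PCI) pattern, which has one bit for each pair of causes. Switching one bit of a valid pattern usually makes it invalid. We ask whether the few switches that preserve validity suffice to explore all NAT structures efficiently, and we show that they do. The random walk on full valid patterns over $n$ causes, which proposes a random bit and switches it when the result is valid, approaches the uniform distribution in a polynomial number of steps from every start. Equivalently, single-edge Glauber dynamics for uniform labelled cographs mixes in polynomial time. The exponent is an absolute constant that we do not compute. We also prove that order $n^5$ steps are necessary. The proof constructs, recursively over scales, random parts of a NAT that can take in and release causes one at a time.

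**Keywords:** Graphical models; Bayesian networks; non-impeding noisy-AND trees; cographs; Markov chains; mixing time

## 1. Introduction

A NAT model specifies a conditional probability table through a tree of gates, each expressing reinforcement or undermining. Its topology is commonly acquired through its PCI pattern. Xiang [1] extracts a NAT from such a pattern, and repairs an invalid pattern by switching bits. In generating test data, he observes that switching bits of a valid pattern sometimes gives another valid pattern.

This observation suggests a way to move among NATs: revise one pairwise judgment at a time, and keep a well-defined NAT throughout. Such a revision is the smallest possible move for structure search or sampling. It is also rarely available. Of the $\binom n2$ bits, only $O(n)$ can be switched on average. The question is whether so sparse a set of moves creates bottlenecks in the space of NATs.

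Valid patterns are the graphs known as cographs [2], and the validity of a single switch can be maintained in constant time [3]. Uniform random cographs have been studied in [4, 5], and can be generated by non-local methods such as Boltzmann sampling. These results do not address the speed of local exploration. To our knowledge, no subexponential bound on the mixing time of the single-bit walk was known.

The closest results concern other moves. Aldous's chain on cladograms [6] detaches a labelled tip and reattaches it anywhere. Féray and Teyssier [7] recently showed that it mixes in order $n^2$ steps. Polynomial mixing is also known for edge flips on quadrangulations [8] and on dyadic tilings [9]. In our setting, relocating one cause may change up to $n-1$ bits, and it may be impossible to change them one by one (Example 1).

The contribution of this work is a polynomial bound on the mixing time of the single-bit walk. First, we define a cost for transforming one distribution of NATs into another. Second, we construct distributions, called buffers, that absorb an additional cause at small cost. Third, we use buffers to bound the spectral gap. Finally, we give a lower bound of order $n^5$.

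Three ideas are borrowed. The cost is a resolvent norm of the kind used in [10]. Transporting mass one unit at a time is in the spirit of Lu and Yau [11]. Losing only a constant factor per scale is the strategy of block dynamics arguments such as [9].

Section 2 reviews background. Section 3 specifies the walk and states the main theorem. Section 4 decomposes NATs, and Section 5 defines the cost. Buffers are constructed in Section 6 and analyzed in Section 7. Section 8 proves the main theorem.

## 2. Background

A NAT over a set $S$ of at least two causes is a tree directed towards a single *leaf* gate. Its *roots* are the causes. Every other node is a gate with at least two inputs. A gate has *colour* $r$ if it is reinforcing (dual) and $u$ if it is undermining (direct). Adjacent gates have different colours. We write $\bar c$ for the colour other than $c$.

The PCI bit $\pi(x,y)$ is the colour of the gate where the paths from $x$ and $y$ to the leaf first meet. A pattern is *full* if every pair has a bit, and a full pattern is *valid* if it arises from a NAT. Below, "pattern" means a full valid pattern unless stated otherwise. Let $\Omega(S)$ be the set of patterns over $S$. A single cause has one, empty, pattern.

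If $r$-bits are read as edges, NATs are cotrees and patterns are cographs. The following facts are classical [2]. Each pattern has a unique NAT. An assignment of bits to all pairs is valid iff there are no four causes among which the bits of one colour form exactly a three-edge path. Validity is preserved when a cause is replaced by a pattern whose causes all inherit its bits.

Let $N_k$ be the number of patterns over $k$ causes, so that $N_1,N_2,\ldots=1,2,8,52,472,\ldots$. Put $\rho=2\ln 2-1$ and $a_k=\rho^kN_k/k!$. The enumeration of labelled hierarchies [12], applied to cographs in [4, Section 5], gives
$$\sum_{k\ge1}a_k=1,\qquad a_k\sim \mathrm{const}\cdot k^{-3/2}.\tag{1}$$
Hence $\bar a_k:=\sum_{i\ge k}a_i\asymp k^{-1/2}$, where $\asymp$ denotes equality up to constant factors. The letter $C$ denotes a positive constant that may change at each occurrence. It never depends on sizes, or on the parameters $t$, $K$ and $d$ introduced later.

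## 3. Exploring NAT Structures by Bit Switching

A *switch* changes one bit of a pattern so that the result is valid. The walk repeats the following step.

**Algorithm 1.** $SwitchStep(\pi)$

1. With probability $1/2$, return $\pi$.
2. Choose a pair of causes uniformly, and obtain $\pi'$ by changing its bit.
3. If $\pi'$ is valid, return $\pi'$. Otherwise return $\pi$.

The walk is symmetric, so the uniform distribution $\mu_S$ on $\Omega(S)$ is stationary. Let $T_n(\epsilon)$ be the least number of steps after which, from every start over $n$ causes, the total variation distance to $\mu_S$ is at most $\epsilon$.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge2$ and $0<\epsilon\le 1/4$, the spectral gap of the walk is at least $n^{-C}$, and*
$$n^5/C\ \le\ T_n(\epsilon)\ \le\ n^C\ln(1/\epsilon).$$

The next example shows the main obstacle.

**Example 1.** Take the surface enhancers of [1]. Causes $h_1,h_2$ reinforce each other, so do $b_1,b_2$, and the two groups undermine each other. Add a cause $x$ that reinforces all four. Making $x$ undermine all four would also be valid. Yet no bit of $x$ can be switched. For instance, changing $\pi(x,h_1)$ creates the $r$-path $h_1,h_2,x,b_1$.

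Thus a subtree may have to be dismantled before a cause can pass it. Dismantling a large subtree completely leads to an exponentially small set of patterns, so it must be rebuilt elsewhere as it is dismantled. The rebuilding meets the same obstacle on a smaller scale. Sections 5 to 7 organize this recursion.

## 4. Spines of NATs

### 4.1. Blocks and Spines

Mark one cause $*$, and follow the path from the leaf to $*$. At each gate, the inputs that are off the path carry a nonempty set of causes, and hence a pattern. These patterns can be chosen arbitrarily and independently.

**Definition 1.** A **block** is an isomorphism class of patterns. A **spine** is an isomorphism class of patterns with a marked cause. Equivalently, it is a possibly empty sequence $(c_1,F_1)\cdots(c_i,F_i)$ of blocks with alternating colours, listed from the leaf to $*$. If $F_l$ has $k_l$ causes, the **word** of the spine is $c_1^{k_1}\cdots c_i^{k_i}$. Its **type** $z=(z_r,z_u)$ counts the two letters in the word. Its **size** is $|z|=z_r+z_u$, which excludes $*$.

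**Example 2.** In Example 1, mark $b_2$. The blocks are carried by $\{x\}$, $\{h_1,h_2\}$ and $\{b_1\}$. The word is $ruur$, and the type is $(2,2)$.

The product $XY$ of two spines replaces the mark of $X$ by $Y$. It concatenates the sequences, merging the two middle blocks if they have the same colour. A letter $c$ also denotes the spine with one cause of colour $c$, whose type is written $e_c$. For a block $F$, we write $cF$ for $F$ with an extra cause all of whose bits are $c$. Let $X^\dagger$ be $X$ with its blocks in reverse order. All these operations extend linearly to measures.

We use three families of spaces. The subscript $m$, or $m=|z|$, is the *index* of the space.

- $\mathcal B_m$ consists of the blocks with $m$ causes. All switches are allowed.
- $\mathcal M_m$ consists of the spines of size $m-1$. All switches are allowed.
- $\mathcal S_z$, for $z_r,z_u\ge1$, consists of the spines of type $z$. Only switches that do not involve $*$ are allowed.

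Reversal complements the bits between causes of opposite colours and preserves all other bits. Hence it preserves the allowed switches of $\mathcal S_z$.

**Lemma 1.** *Each space is connected by its allowed switches.*

Proof: Use induction on the number of causes. In a spine, each block can be changed to the constant pattern of its own colour. The spine is then a product of letters. Exchanging two adjacent unequal letters is a switch, so $\mathcal S_z$ is connected. Changing the last letter is a switch involving $*$. Hence $\mathcal M_m$ is connected, and so is $\mathcal B_m$. □

### 4.2. Weights

Give a block $F$ with $k$ causes the weight $w(F)=\rho^k/|\mathrm{Aut}\,F|$. The total weight of $\mathcal B_k$ is $a_k$, and $\mu_k=w/a_k$ is the law of the class of a uniform pattern. The weight of a spine is the product of the weights of its blocks.

The spines with word $p=c_1^{k_1}\cdots c_i^{k_i}$ have total weight $w(p)=\prod_l a_{k_l}$. Let $[p]$ be the probability measure on them that is proportional to $w$. Its blocks are independent, with laws $\mu_{k_l}$.

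Let $b_j$ be the total weight of spines of size $j$ with a prescribed first colour, and put $b_0=1$. This is the renewal sequence of $(a_k)$, so $b_j\le1$. Counting marked patterns gives $2b_{m-1}=ma_m/\rho$ for $m\ge 2$. Hence $b_j\asymp(j+1)^{-1/2}$.

A nonempty word will always be written $p=p^-c^k$, where $c^k$ is its last maximal run. Define
$$v(p)=\mathrm{type}(p)+e_{\bar c},\qquad \omega(p)=\tfrac12w(p^-)\bar a_k\asymp k\,w(p).$$
Consider an infinite word whose first letter is uniform and whose run lengths are independent with law $(a_k)$. It begins with $p$ with probability $\omega(p)$. In particular, $\omega$ sums to one over the words of each length.

**Lemma 2.** *For each $\epsilon>0$ there is $C_\epsilon$ such that, for $m\ge C_\epsilon$ and every type $z\in[\epsilon m,m]^2$:*

1. *The spines of type $z$ that begin and end with colour $u$ have total weight at least $m^{-3/2}/C_\epsilon$.*
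2. *$\sum_{p:\,v(p)=z}\omega(p)\ge 1/(C_\epsilon m)$.*

Proof: The first weight is $\sum_i a^{*i}(z_r)\,a^{*(i+1)}(z_u)$, where $a^{*i}$ is the $i$-fold convolution. By (1) and Gnedenko's local limit theorem [13, Section 50],
$$\sup_l|i^2a^{*i}(l)-g(l/i^2)|\to0,$$
where $g$ is a one-sided $1/2$-stable density, continuous and positive on $(0,\infty)$. So each term with $\sqrt m\le i\le2\sqrt m$ is at least of order $m^{-2}$. This proves part 1.

For part 2, keep only the words $p^-r^k$ with $z_r/4\le k\le z_r/2$. By part 1, each such $k$ contributes at least order $m^{-3/2}m^{-1/2}$. □

## 5. The Cost of Moving Probability Mass

### 5.1. A Family of Norms

For a block $F$, let $\iota(F)$ be one plus the number of causes all of whose bits in $F$ agree. For a single cause, $\iota=2$. For $k\ge2$, the mean of $\iota$ under $\mu_k$ is $1+2kN_{k-1}/N_k\le C$.

We use modified weights $W$, which compensate for the merging of blocks in products. On $\mathcal B_m$, put $W=w/\iota$. On $\mathcal M_m$, divide $w$ by $\iota$ of the first block, if there is one. On $\mathcal S_z$, divide $w$ by $\iota$ of the first block and by $\iota$ of the last block.

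For a function $f$ on a space, let $\Gamma f(G)$ be the sum of $(f(G')-f(G))^2$ over all allowed switches $G\to G'$ of a labelled representative of $G$. On a product of two spaces, weights multiply and a switch acts on either factor.

**Definition 2.** For $t\ge0$ and a signed measure $\sigma$, put
$$Q_t(f)=\sum_GW(G)\big(f(G)^2+t\,\Gamma f(G)\big),\qquad \|\sigma\|_t=\sup_{f\ne0}\frac{|\sigma(f)|}{Q_t(f)^{1/2}}.$$

Informally, $\|\sigma-\sigma'\|_t$ is small when switches can turn $\sigma$ into $\sigma'$ in time $t$. Reversal is an isometry of $\mathcal S_z$. We have $\|\sigma\|_t^2\le\|\sigma\|_0^2=\sum_G\sigma(G)^2/W(G)$, and therefore
$$\|\mu_k\|_t\le Ck^{3/4}.\tag{2}$$

**Lemma 3.** *The following hold for $t>0$.*

1. *If nonnegative measures $\sigma,\sigma'$ can be coupled to differ by one allowed switch, then $\|\sigma-\sigma'\|_t\le(\|\sigma\|_0+\|\sigma'\|_0)\,t^{-1/8}$.*
2. *On spaces of bounded index, any two probability measures satisfy $\|\sigma-\sigma'\|_t\le Ct^{-1/8}$.*
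3. *If $\|\sigma\|_t\le x\,t^{-1/8}$ and $\|\sigma'\|_t\le y+y't^{-1/8}$ for all $t>0$, then $\|\sigma\otimes\sigma'\|_t\le Cx\,t^{-1/8}(y+y't^{-1/8})$.*

Proof: In part 1, Cauchy–Schwarz gives
$$|\sigma(f)-\sigma'(f)|\le\sigma(\sqrt{\Gamma f})\le\|\sigma\|_0\,t^{-1/2}Q_t(f)^{1/2}.$$
In part 2, Lemma 1 gives a bound $Ct^{-1/2}$ on the norm. In both parts, use these bounds for $t\ge1$ and the $0$-norm for $t<1$.

For part 3, write $\sum W\Gamma f=\langle f,\mathcal Lf\rangle$ with $\mathcal L$ positive semidefinite on $\ell^2(W)$. Then $\|\sigma\|_t^2=\langle \sigma/W,(1+t\mathcal L)^{-1}\sigma/W\rangle$. The operator of the product space is $\mathcal L\otimes1+1\otimes\mathcal L'$. For eigenvalues $\lambda,\lambda'\ge0$,
$$\frac1{1+t\lambda+t\lambda'}=\int_0^\infty e^{-s}e^{-st\lambda}e^{-st\lambda'}ds\le\int_0^\infty\frac{e^{-s}\,ds}{(1+st\lambda)(1+st\lambda')}.$$
Hence $\|\sigma\otimes\sigma'\|_t^2\le\int_0^\infty e^{-s}\|\sigma\|_{st}^2\|\sigma'\|_{st}^2\,ds$. The claim follows since $e^{-s}s^{-1/4}$ and $e^{-s}s^{-1/2}$ are integrable. □

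We omit the subscript $t$ from now on.

### 5.2. Composition

Fix an ambient space $\mathcal S_z$ or $\mathcal M_m$, of index $m$. For a word $p=p^-c^k$, its *inner space* is $\mathcal S_{z-v(p)}$ or $\mathcal M_{m-|p|-1}$, respectively, whenever this is defined. Let $\sigma$ be a signed measure on the product of $\mathcal B_k$ and the inner space. Define $\langle p;\sigma\rangle$ as the image of $[p^-]\otimes\sigma$ under
$$(X,F,Y)\mapsto X\,(c,F)\,\bar c\,Y.\tag{3}$$
The single cause $\bar c$ keeps $F$ from merging with $Y$. In $\mathcal M_m$ we also allow $|p|=m-1$, in which case the inner space and the factor $\bar cY$ are omitted.

For a measure $\sigma$ on $\mathcal S_{z-v(p)}$, define
$$L_p\sigma=\langle p;\mu_k\otimes\sigma\rangle=[p]\,\bar c\,\sigma,\qquad R_p\sigma=\sigma\,\bar c\,[p]^\dagger.$$
These are mirror images of each other, and $L_pR_q=R_qL_p$.

**Lemma 4.** *The following hold for all $t\ge0$, real coefficients $\alpha(p)$ and signed measures.*

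1. $\big\|\sum_p\alpha(p)\langle p;\sigma_p\rangle\big\|^2\le Cm\sum_p\dfrac{\alpha(p)^2}{\omega(p)}k^{-3/2}\|\sigma_p\|^2$.
2. *If $|\alpha(p)|\le\omega(p)/m$, then $\|\sum_p\alpha(p)L_p\sigma_p\|\le C\max_p\|\sigma_p\|$, and likewise for $R_p$.*
3. *If $\sigma$ is on a space of index at most $m$, then $\|c\sigma\|\le Cm^{1/2}\|\sigma\|$.*
4. *Forgetting the mark, from $\mathcal M_m$ to $\mathcal B_m$, multiplies norms by at most $Cm^{1/2}$.*
5. *If $\sigma_z$ are measures on distinct spaces $\mathcal S_z$ with $|z|=m-1$, then their sum has squared norm at most $\sum_z\|\sigma_z\|^2$ in $\mathcal M_m$.*

Proof: Adding a cause with constant bits to a block $F$ multiplies its number of automorphisms by at most $\iota(F)$. Hence
$$w(cF)\ge\rho\,w(F)/\iota(F).\tag{4}$$

For part 1, let $\iota_1(X)$ be $\iota$ of the first block of $X$, or $1$ if $X$ is empty. By (4), the spine $G$ in (3) satisfies
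$$W(G)\ge\rho\,\frac{w(X)}{\iota_1(X)}W(F)W(Y).$$
In $\mathcal S_z$, we use here that $Y$ has at least two blocks, so that its last block is that of $G$.

Allowed switches of $F$ and $Y$ are distinct allowed switches of $G$. Each block of $G$ plays the role of $F$ in at most one representation (3), and the block sizes sum to at most $m$. Writing $f_{p,X}(F,Y)=f(G)$, we obtain
$$\sum_{p,X}\frac km\,\frac{w(X)}{\iota_1(X)}\,Q_t(f_{p,X})\le Q_t(f)/\rho.$$
The measure in part 1, applied to $f$, is $\sum_{p,X}\alpha(p)\frac{w(X)}{w(p^-)}\sigma_p(f_{p,X})$. Apply Cauchy–Schwarz, using $\sum_Xw(X)\iota_1(X)\le Cw(p^-)$ and $1/w(p^-)\le Ck^{-1/2}/\omega(p)$.

Part 2 follows from part 1, since $\|\mu_k\otimes\sigma\|\le\|\mu_k\|_0\|\sigma\|$ and $\sum_{|p|\le m}\omega(p)=m$.

For part 3, the map $G\mapsto cG$ is injective and preserves switches, and $W(cG)\ge W(G)/(Cm)$ by (4).

For part 4, the spines obtained by marking a cause of $F$ have total weight $m\,w(F)/\rho$. Each such spine $Y$ has $\iota(F)\le2\iota_1(Y)$. So lifting a function from $\mathcal B_m$ to $\mathcal M_m$ multiplies $Q_t$ by at most $Cm$.

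For part 5, the form $Q_t$ on $\mathcal M_m$ dominates the sum of the forms on the disjoint sets $\mathcal S_z$. □

## 6. Construction of Buffers

We construct two families of measures on spines. The first has small $0$-norm. The second is designed to absorb causes. Section 7 shows that the two are close.

### 6.1. Diffuse Measures

Call a nonzero type $z$ *balanced* if both coordinates are at least $|z|/3$. The measure below contains a smaller measure of the same family at a random position. Averaging over the position keeps the norm from deteriorating across scales.

**Lemma 5.** *There is $\kappa\in(0,1/2)$ such that the following holds for every sufficiently large constant $m_0$. For all balanced $z$, with $m=|z|$, there are probability measures $V_z$ on $\mathcal S_z$ with $\|V_z\|_0\le Cm^{3/4}$. For $m>m_0$, they satisfy*
$$V_z=\sum_{p,q}\alpha(p,q)\,L_pR_qV_{z-v(p)-v(q)},\qquad 0\le\alpha(p,q)\le C\frac{\omega(p)\omega(q)}{m^2}.\tag{5}$$
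*In each nonzero term, $z-v(p)-v(q)$ is balanced with both coordinates at least $\kappa m/5$, and $\kappa m\le|v(p)|\le m/10$.*

Proof: We choose constants $M,\kappa,m_0,A$ in this order, and prove $\|V_z\|_0^2\le Am^{3/2}$ by induction. Until the last paragraph, $C$ is independent of all four. For $m\le m_0$, choose $V_z$ arbitrarily, and take $A$ large enough.

Let $m>m_0$ and $h=\lceil\kappa m\rceil$. Draw an infinite sequence of independent blocks with law $w$, coloured alternately starting with $u$. Call an $r$-block *long* if it has at least $h$ causes. Write the sequence as $Z_0J_1Z_1J_2\cdots$, where the $J_i$ are the long blocks. These pieces are independent. Each $Z_i$ begins and ends with colour $u$, and takes each possible value $Z$ with probability $w(Z)\bar a_h$.

The expected number of blocks in $Z_iJ_{i+1}$ is $2/\bar a_h\le Ch^{1/2}$. For $D\ge2$, a block size truncated at $Dh$ has mean at most $C(Dh)^{1/2}$. By Wald's identity and Markov's inequality,
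$$\Pr(|Z_iJ_{i+1}|>Dh)\le CD^{-1/2}.\tag{6}$$

Let $V^*$ be the average of $uV_yu$ over the types $y\in[h/5,2h/5]^2$, all of which are balanced. Let $g(Z)=V^*(Z)/(w(Z)\bar a_h)$ be its density relative to the law of $Z_i$. By (4), $w(uYu)\ge\rho^2W(Y)$. Hence
$$\mathbb Eg=1,\qquad \mathbb Eg^2\le Ch^{1/2}\,h^{-2}\,Ah^{3/2}=CA.$$

Put $X=Z_0J_1\cdots Z_MJ_{M+1}$, which takes each possible value with probability $w(X)$. Reweight its law by
$$\bar g=\frac1M\sum_{i=1}^Mg(Z_i).$$
This amounts to choosing $i$ uniformly and drawing $Z_i$ from $V^*$. That piece has size at most $h$, so (6) remains true. Given $M$, we can therefore choose $\kappa$ so small that $|X|\le m/10$ has reweighted probability at least $1/2$.

Condition on this event. Append a spine $X'$ of type $z-\mathrm{type}(X)$ that begins and ends with colour $u$, drawn with probability proportional to $w$. Let $V_z$ be the law of $XX'$. The spine $XX'$ determines $X$. Lemma 2 with $\epsilon=1/5$ gives
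$$V_z(XX')\le Cm^{3/2}\,\bar g\,w(XX').$$
The first block of $X$ is independent of $\bar g$ before reweighting. Given its size, the last block of $X'$ has law $\mu_k$. Since the mean of $\iota$ is bounded,
$$\|V_z\|_0^2\le Cm^{3/2}\,\mathbb E\bar g^2\le Cm^{3/2}(1+CA/M).$$
This is at most $Am^{3/2}$ once $M$ and $A$ exceed absolute constants.

Finally, let $p$ be the word to the left of the chosen $Z_i$, and $q$ the reverse of the word to its right. Given $p$ and $q$, the law of the spine is $L_pR_qV_{z-v(p)-v(q)}$. The word $p$ determines $i$, and the probability of $(p,q)$ is at most
$$Ch^{-2}\,\bar a_h^{-1}\,m^{3/2}\,w(p)w(q).$$
Both words end with a run of length at least $h$, so $w(p)w(q)\le C\omega(p)\omega(q)/h^2$. As $h\ge\kappa m$, this gives (5). The remaining conditions hold by construction. □

### 6.2. Buffers

Put $\eta=\kappa/5$. Call a nonzero type $z$ *admissible* if both coordinates are at least $\eta|z|$. For such $z$, with $m=|z|$, put $z^\circ=z/4-(\eta m/5)(1,1)$. Call a word $p$ *$z$-short* if $|v(p)-z^\circ|_\infty\le\eta m/100$.

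If $p$ and $q$ are $z$-short, direct calculation gives the following.

- **(G1)** The size of $z-v(p)$ lies in $[0.75m,\,0.8m]$.
- **(G2)** Both coordinates of $z-v(p)-v(q)$ are at least $0.88\eta m$. In particular, they exceed $\eta|z-v(p)|$.
- **(G3)** If the smaller coordinate of $z$ is a fraction $x$ of its size, the corresponding fraction for $z-v(p)$ is at least
$$\frac{0.75x+0.19\eta}{0.75+0.42\eta}\ge\min(x+\eta/20,\ 1/3).$$

Fix $m_0\ge 100$ large enough for Lemma 5 and for the estimates that follow. For $m>m_0$, let $\lambda_z$ be the probability distribution on words with
$$\lambda_z(p)\propto\omega(p)\max\Big(0,\ 1-\frac{200\,|v(p)-z^\circ|_\infty}{\eta m}\Big).$$
By Lemma 2, the normalizing constant is at least $m/C$. Changing $z$ by a unit vector changes the last factor by at most $C/m$, and the normalizing constant by at most $C$. Thus, if $y=z-e_c$ is also admissible and $|y|>m_0$,
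$$\lambda_z\le C\omega/m,\qquad|\lambda_y-\lambda_z|\le C\omega/m^2.\tag{7}$$
The first bound does not need $y$. Both $\lambda_z$ and $\lambda_y$ are supported on $z$-short words.

**Definition 3.** The **buffers** are probability measures $\nu_z$ on $\mathcal S_z$ for admissible $z$, $\xi_m$ on $\mathcal M_m$, and $\beta_m$ on $\mathcal B_m$. For index at most $m_0$, choose $\nu_z$ and $\xi_m$ arbitrarily. Otherwise put
$$\nu_z=\sum_q\lambda_z(q)\,R_q\nu_{z-v(q)},\qquad \xi_m=\sum_i\theta_m(i)\,\nu_{(i,\,m-1-i)},$$
where $\theta_m$ is the probability distribution proportional to $\max(0,1-20|i/m-1/2|)$. For every $m$, obtain $\beta_m$ from $\xi_m$ by forgetting the mark.

The recursion for $\nu_z$ has depth $O(\log m)$. By Lemma 4 at $t=0$, every buffer of index $m$ has $0$-norm at most $Cm^C$.

## 7. Analysis of Buffers

For a constant $K$, write $\tau_x=x^Kt^{-1/8}$. Theorem 2 states that a buffer can be reversed, can absorb a cause, and can be exchanged for a measure of small $0$-norm. The bound for absorption is smaller than the others by a factor of $m$, which allows $m$ causes to be absorbed in turn.

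**Theorem 2.** *If $K$ is a sufficiently large constant, the following hold for all $m\ge1$ and $t>0$.*

- **(a)** *If $z$ is admissible and $|z|=m$, then $\|\nu_z-\nu_z^\dagger\|\le m^{3/4}\tau_m$.*
- **(b)** *If $y$ and $z=y+e_c$ are admissible and $|z|=m$, then $\|c\nu_y-\nu_z\|\le m^{-1/4}\tau_{m-1}$.*
- **(c)** *If $z$ is balanced and $|z|=m$, then $\|\nu_z-V_z\|\le m^{3/4}\tau_m$.*
- **(d)** $\|\beta_m-\mu_m\|\le m^{3/4}\tau_m$.

The proof is by induction on $m$. Let $H(m)$ denote the hypothesis that (a) to (d) hold at all indices below $m$. Throughout, $K$ exceeds a suitable absolute constant, and the constants $C$ do not depend on $K$.

### 7.1. Consequences of the Hypothesis

**Lemma 6.** *Assume $H(m)$. For $j\le m$ and admissible $z$ of size $j$,*
$$\|\nu_z\|,\ \|\beta_j\|\le Cj^{3/4}(1+\tau_{0.8j}),\qquad\|\xi_j\|\le Cj^{1/4}(1+\tau_{0.8j}).\tag{8}$$
*For $2\le j\le m$ and either colour $c$,*
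$$\|c\beta_{j-1}-\beta_j\|\le Cj^{-1/4}\tau_{j-1},\qquad\|c\xi_{j-1}-\xi_j\|\le Cj^{-3/4}\tau_{j-1}.\tag{9}$$

Proof: Unfold the definition of $\nu_z$ for $\lceil7/\eta\rceil$ steps, stopping early at size $m_0$ or less. By Lemma 4(2), the norm is at most $C$ times the largest norm of a buffer so reached. By (G1) and (G3), each such buffer has bounded size, or has a balanced type of size at most $0.8j$. In the latter case, apply (c) and Lemma 5. This proves (8) for $\nu_z$. Lemma 4(5) and $\theta_j\le C/j$ give it for $\xi_j$. Both bounds for $\beta_j$ follow from those for $\xi_j$ by Lemma 4(4).

It remains to prove (9) for $\xi_j$. For $j\le m_0+1$, use Lemma 3(2). Otherwise put $y_i=(i,j-2-i)$ and $z_i=(i,j-1-i)$. Then
$$c\xi_{j-1}-\xi_j=\sum_i\theta_{j-1}(i)\,(c\nu_{y_i}-\nu_{y_i+e_c})+\sum_i\delta(i)\,\nu_{z_i},$$
where $\sum_i\delta(i)=0$ and $|\delta(i)|\le C/j^2$. All types that occur are balanced. By (b) and Lemma 4(5), the first sum has norm at most $Cj^{-3/4}\tau_{j-1}$. By (a) and Lemma 4(5), replacing each $\nu_{z_i}$ by $\nu_{z_i}^\dagger$ in the second sum costs at most the same.

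Summation by parts now gives $\sum_i\Delta(i)(\nu_{z_i}^\dagger-\nu_{z_{i+1}}^\dagger)$, with $|\Delta(i)|\le C/j$. By the mirror image of (b), we can replace this, again within the same bound, by
$$\sum_i\Delta(i)\,(\nu_{y_i}^\dagger u-\nu_{y_i}^\dagger r).$$
Spines $Yu$ and $Yr$ differ by one switch in $\mathcal M_j$. Apply Lemma 3(1) separately to the positive and negative coefficients. The last sum has norm at most $j^Ct^{-1/8}$, which is at most $j^{-3/4}\tau_{j-1}$ for large $K$. □

### 7.2. Sweeping a Spine into a Buffer

The next lemma bounds the cost for a buffer to absorb everything on its left.

**Lemma 7.** *Assume $H(m)$, with $m\ge2$.*

1. *Assume also (b) at index $m$, and let $|z|=m$. Suppose that $|\alpha(p)|\le\omega(p)/m$, and that both coordinates of $z-v(p)$ are at least $\eta m$ whenever $\alpha(p)\neq0$. Then*
$$\Big\|\sum_p\alpha(p)\,(L_p\nu_{z-v(p)}-\nu_z)\Big\|\le CK^{-1/2}m^{3/4}\tau_m(1+\tau_m).$$
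2. *Suppose that $\alpha$ is supported on words of length $m-1$, with $|\alpha(p)|\le w(p)/(2b_{m-1})$. Then, in $\mathcal M_m$,*
$$\Big\|\sum_p\alpha(p)\,([p]-\xi_m)\Big\|\le CK^{-1/2}m^{1/4}\tau_m(1+\tau_m).$$

Proof: We may assume $\alpha\ge0$. In both cases $\sum\alpha\le1$. Put $\gamma=3/4$ in case 1 and $\gamma=1/4$ in case 2.

Let $p=p^-c^k$ be a nonempty prefix of a word in the support of $\alpha$, and put $j=m-|p|$. Let $\zeta_p$ be the buffer on its inner space, namely $\nu_{z-v(p)}$ or $\xi_{j-1}$. It is omitted when $j=1$, which occurs only in case 2. In case 1, every type used below lies coordinatewise between $(\eta m,\eta m)$ and $z$, and is therefore admissible. Put
$$U_p=\langle p;\mu_k\otimes\zeta_p\rangle,\qquad U'_p=\langle p;\beta_k\otimes\zeta_p\rangle.$$

**[Route]** The term for a word $p$ starts at $U_p$. We shorten the word one letter at a time. Let $p'$ be $p$ without its last letter. Whenever the route is at $U_p$, it first moves to $U'_p$. Call this a *conversion*.

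If $k\ge2$, the route continues with
$$U'_p\ \to\ \langle p;c\beta_{k-1}\otimes\zeta_p\rangle\ \to\ \langle p';\beta_{k-1}\otimes c\zeta_p\rangle\ \to\ U'_{p'}.$$
Call these steps *emission*, *crossing* and *absorption*. The crossing replaces $c\bar c$ by $\bar cc$, which is one switch. When $j=1$, the crossing instead switches the bit between the emitted cause and $*$, and arrives directly at $U'_{p'}$.

If $k=1$ and $p'$ is nonempty, with last run of length $k'$, then $U'_p=\langle p';\mu_{k'}\otimes\bar c\zeta_p\rangle$. An absorption leads to $U_{p'}$. When $j=1$, we already have $U'_p=U_{p'}$.

If $p=c$, the route ends with $c\bar c\zeta_p\to c\nu_{z-e_c}\to\nu_z$, or with $c\bar c\zeta_p\to c\xi_{m-1}\to\xi_m$. When $j=1$, only the second step is needed.

The differences telescope. So it suffices to bound, for each kind of step, the sum of its differences weighted by the mass that takes the step.

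**[Mass]** Let $\Lambda(p)$ be the $\alpha$-mass of words with prefix $p$. Let $\Lambda'(p)$ be the mass converted at $p$, which is that of $p$ itself and of words with prefix $p\bar c$. We claim
$$\Lambda(p)\le C(m/j)^{1/2}\omega(p),\qquad\Lambda'(p)\le C(m/j)^{1/2}\omega(p)/k.\tag{10}$$
In case 1, $\Lambda(p)\le\omega(p)$ and $\Lambda'(p)\le\omega(p)/m+w(p)/2$. In case 2,
$$\Lambda'(p)\le\frac{w(p)\,b_{j-1}}{2b_{m-1}},\qquad\Lambda(p)\le\frac{w(p^-)}{2b_{m-1}}\sum_{i=0}^{j-1}a_{k+i}\,b_{j-1-i}.$$
Splitting the last sum at $i=j/2$ bounds it by
$$C\bar a_kj^{-1/2}+C(k+j)^{-3/2}j^{1/2}\le C\bar a_kj^{-1/2}.$$
This proves (10).

**[Conversions and emissions]** By (d), (8), (9) and Lemma 3(3),
$$k^{-1}\|(\mu_k-\beta_k)\otimes\zeta_p\|,\quad\|(\beta_k-c\beta_{k-1})\otimes\zeta_p\|\ \le\ Ck^{-1/4}\tau_k\,j^\gamma(1+\tau_m).$$
By Lemma 4(1) and (10), the total for either kind has squared norm at most
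$$Cm^{2\gamma}(1+\tau_m)^2\sum_p(m/j)^{1/2}\,\omega(p)\,mk^{-2}\tau_k^2.$$
The words with given $j$ and $k$ have total $\omega$-mass $b_{m-j-k}\bar a_k$, and $\sum_jj^{-1/2}b_{m-j-k}\le C$. Hence the sum over $p$ is at most
$$C\tau_m^2\,\frac1m\sum_{k<m}(k/m)^{2K-5/2}\le C\tau_m^2/K.$$

**[Absorptions]** Treat the two forms of absorption separately. Index each step by the word at which it arrives, now called $p$, with its own $j$ and $k$. The mass of the step is at most $\Lambda(p)$. Its block factor has norm at most $Ck^{3/4}(1+\tau_m)$, by (2) or (8). Its difference in the inner space has norm at most $Cj^{\gamma-1}\tau_j$, by (b) or (9). By Lemmas 3(3) and 4(1), the total has squared norm at most
$$C(1+\tau_m)^2m^2\sum_{j<m}j^{2\gamma-3}\tau_j^2\le Cm^{2\gamma}(1+\tau_m)^2\tau_m^2/K.$$

**[Crossings]** The total measures before and after the crossings can be coupled to differ by one switch. By (10) and Lemma 4 at $t=0$, both have $0$-norm at most $m^C$. By Lemma 3(1), their difference has norm at most $m^Ct^{-1/8}$. This is at most $K^{-1/2}\tau_m$ for large $K$.

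**[Final steps]** By Lemma 4(3), together with (b) or (9), these have total norm at most $Cm^{\gamma-1/2}\tau_{m-1}$. This is at most $CK^{-1/2}m^\gamma\tau_m$, since $m^{-1}(1-1/m)^{2K}\le1/K$. □

### 7.3. Completing the Induction

Proof of Theorem 2: For $m=1$ only (d) applies, and its left side is zero. For $2\le m\le m_0+1$, use Lemma 3(2) and take $K$ large. Note that $m-1\ge2$ in (b). Now let $m>m_0+1$ and assume $H(m)$. Put $\tau=\tau_{0.8m}$.

Let $z$ be admissible of size $m$. We first show that, if $\alpha$ is supported on $z$-short words and $|\alpha|\le\omega/m$, then
$$\Big\|\sum_q\alpha(q)\,(R_q\nu_{z-v(q)}-\nu_z^\dagger)\Big\|\le Cm^{3/4}\tau.\tag{11}$$
Consider the sequence
$$\begin{aligned}
\sum_q\alpha(q)R_q\nu_{z-v(q)}
&\ \to\ \sum_{p,q}\lambda_z(p)\alpha(q)\,L_pR_q\nu_{z-v(p)-v(q)}\\
&\ \to\ \sum_{p,q}\lambda_z(p)\alpha(q)\,L_pR_q\nu^\dagger_{z-v(p)-v(q)}\\
&\ \to\ \sum_{p,q}\lambda_z(p)\alpha(q)\,L_p\nu^\dagger_{z-v(p)}=\sum_q\alpha(q)\,\nu_z^\dagger.
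\end{aligned}$$
The first step uses Lemma 7(1) in $\mathcal S_{z-v(q)}$ for each $q$. The second uses (a). The third uses the mirror image of Lemma 7(1) in $\mathcal S_{z-v(p)}$ for each $p$. By (G1), (G2) and (7), all three apply, at indices at most $0.8m$.

With Lemma 4(2), the left side of (11) is thus at most $Cm^{3/4}\tau(1+\tau)$. By (8) and Lemma 4(2), it is also at most $Cm^{3/4}(1+\tau)$. Using the first bound for $\tau\le1$ and the second for $\tau>1$ proves (11).

**[Part (a)]** Apply (11) to a constant multiple of $\lambda_z$. This gives $\|\nu_z-\nu_z^\dagger\|\le C\,0.8^Km^{3/4}\tau_m$, which suffices for large $K$.

**[Part (b)]** By definition,
$$c\nu_y-\nu_z=\sum_q\lambda_y(q)\,R_q(c\nu_{y-v(q)}-\nu_{z-v(q)})+\sum_q(\lambda_y-\lambda_z)(q)\,R_q\nu_{z-v(q)}.$$
The first sum has norm at most $Cm^{-1/4}\tau$, by $H(m)$ and Lemma 4(2). The coefficients of the second sum add up to zero, so (7) and (11) give the same bound for it. Since $0.8m\le0.9(m-1)$, we have $C\tau\le\tau_{m-1}$ for large $K$.

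**[Parts (c) and (d)]** Start from (5). Write $y=z-v(p)-v(q)$ and $\alpha(p)=\sum_q\alpha(p,q)$, so that $\alpha(p)\le C\omega(p)/m$. Consider
$$V_z\to\sum_{p,q}\alpha(p,q)L_pR_q\nu_y^\dagger\to\sum_p\alpha(p)L_p\nu^\dagger_{z-v(p)}\to\sum_p\alpha(p)L_p\nu_{z-v(p)}\to\nu_z.$$
The first step uses (c) and (a), and the third uses (a), all at indices at most $(1-\kappa)m$. The second uses, for each $p$, the mirror image of Lemma 7(1) with coefficients $m\,\alpha(p,q)/\omega(p)$. The fourth uses Lemma 7(1) at index $m$, where (b) is now available. With Lemma 4(2), we obtain
$$m^{-3/4}\|\nu_z-V_z\|\le C\big((1-\kappa)^K+K^{-1/2}\big)\tau_m(1+\tau_m).\tag{12}$$

The same bound holds for $m^{-3/4}\|\beta_m-\mu_m\|$. To see this, apply Lemma 7(2) with $\alpha(p)=w(p)/(2b_{m-1})$, and forget the mark.

By (2), (8) and Lemma 5, both quantities are also at most $C_0(1+0.8^K\tau_m)$, with $C_0$ independent of $K$. Use this bound when $\tau_m\ge2C_0$, and (12) otherwise. For large $K$, the result is at most $\tau_m$ in either case.

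None of the requirements on $K$ depends on $m$ or $t$. This completes the induction. □

## 8. Mixing Time of the Walk

### 8.1. Upper Bound

We return to labelled causes. Fix $K$ as in Theorem 2, and let $n\ge2$. Put $t=n^{8K+8d}$, where the constant $d>0$ is chosen below. Then $\tau_m\le n^{-d}$ for all $m\le n$. For a function $f$ on $\Omega(S)$, write $\Psi f=f^2+t\,\Gamma f$, with all switches allowed.

Let $\mu_S^c$ be $\mu_S$ conditioned on the leaf gate having colour $c$, with $\mu_S^c=\mu_S$ if $|S|=1$. For a measure $\sigma$ on $\Omega(S-x)$, let $x^c\sigma$ be obtained by adding the cause $x$ with all its bits equal to $c$.

**Lemma 8.** *Let $|S|\le n$ and $x\in S$. If $\sigma=\mu_S^c$, or if $|S|\ge2$ and $\sigma=x^c\mu_{S-x}^{\bar c}$, then*
$$|\sigma(f)-\mu_S(f)|^2\le n^{C-2d}\,\mu_S(\Psi f).$$

Proof: We may assume $m=|S|\ge2$. Mark $x$. The measures $\mu_S$, $\mu_S^c$ and $x^c\mu_{S-x}$ are invariant under permutations that fix $x$. Their images in $\mathcal M_m$ have the form $\sum\alpha(p)[p]/\sum\alpha(p)$. Here $\alpha$ is $w/(2b_{m-1})$ restricted, respectively, to all words, to words beginning with $c$, and to the word $c^{m-1}$. In each case $\sum\alpha\ge1/(Cm)$. By Lemma 7(2), each image is within $n^{C-d}$ of $\xi_m$.

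Let $\bar f$ be the average of $f$ over the permutations that fix $x$. By convexity, $Q_t(\bar f)\le2\mu_S(\Psi f)$. This proves the stated inequality for $\mu_S^c$ and for $x^c\mu_{S-x}$.

Finally, apply the first of these results over $S-x$ to compare $x^c\mu_{S-x}^{\bar c}$ with $x^c\mu_{S-x}$. The error is as required, since $x^c\mu_{S-x}\le Cn\,\mu_S$ pointwise. □

Mark a cause $*\in S$, where $2\le s=|S|\le n$. For a uniform pattern over $S$, let $P_0$ record the colours and the cause sets of its successive blocks. The next lemma bounds the part of the variance that $P_0$ explains.

**Lemma 9.** $\operatorname{Var}(\mathbb E[f\mid P_0])\le n^{C-2d}\,\mu_S(\Psi f)$.

Proof: A *layout* $P$ is a sequence $A_1,\ldots,A_i$ of disjoint nonempty subsets of $S-*$ with alternating colours. Let $c$ be its last colour, and let $B\ni*$ be the set of remaining causes. Let $P(\sigma,\sigma')$ be the law of the pattern built from independent parts as follows. Its blocks on $A_1,\ldots,A_{i-1}$ are uniform, its block on $A_i$ has law $\sigma$, and a pattern over $B$ with law $\sigma'$ replaces the mark. Put
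$$P^\circ=P(\mu_{A_i}^{\bar c},\mu_B^{\bar c}),\qquad P^1=P(\mu_{A_i},\mu_B^{\bar c}),\qquad P^2=P(\mu_{A_i}^{\bar c},\mu_B).$$
For the empty layout, let all three be $\mu_S$. Note that $\mathbb E[f\mid P_0]=P_0^1(f)$.

Starting from $P_0$, repeatedly move a uniformly chosen cause $x$ from the last set into $B$, deleting a set when it becomes empty. After $s-1$ steps the layout is empty. We claim that each step $P\to\tilde P$ satisfies
$$|P^\circ(f)-\tilde P^\circ(f)|^2\le n^{C-2d}\,(P^1+\tilde P^1+\tilde P^2)(\Psi f).\tag{13}$$
Each comparison below applies Lemma 8 to one part with the other parts fixed, and then averages.

If $|A_i|\ge2$, then
$$P(x^c\mu_{A_i-x}^{\bar c},\ \mu_B^{\bar c})=\tilde P(\mu_{A_i-x}^{\bar c},\ x^c\mu_B^{\bar c}).$$
Compare the left side with $P^\circ$ through $P^1$, and the right side with $\tilde P^\circ$ through $\tilde P^2$.

If $A_i=\{x\}$, then $P^\circ=\tilde P(\mu_{A_{i-1}},x^c\mu_B^{\bar c})$. Replace the first argument by $\mu_{A_{i-1}}^c$. The error is controlled by $\tilde P^1$, since $x^c\mu_B^{\bar c}\le Cn\,\mu_{B+x}^c$. Then compare with $\tilde P^\circ$ through $\tilde P^2$. If $i=1$, only the second comparison is needed. This proves (13). The initial difference $P_0^1(f)-P_0^\circ(f)$ is controlled by $P_0^1$ in the same way.

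Next, we bound the probability that a given nonempty layout is visited. Let its word be $p$, its set sizes $k_1,\ldots,k_i$, and $j=|B|$. By (10), some layout with word $p$ is visited with probability at most $n^Cw(p)$. There are $(s-1)!/(k_1!\cdots k_i!\,(j-1)!)$ such layouts, and they are equally likely. By (1),
$$\Pr(P\text{ is visited})\le n^C\,N_{k_1}\cdots N_{k_i}N_j/N_s.$$
Hence $\Pr(P\text{ is visited})\,P^l\le n^C\mu_S$ pointwise, for $l=1,2$.

A pattern lies in the support of $P^1$ only if $P$ is an initial part of its block sequence. It lies in the support of $P^2$, for nonempty $P$, only if $A_i$ is the cause set of one subtree feeding into the path to $*$. That subtree determines $P$. In either case there are at most $s$ layouts, so
$$\sum_P\Pr(P\text{ is visited})\,(P^1+P^2)\le n^C\mu_S.$$
Apply Cauchy–Schwarz to the at most $s$ differences along the sequence of layouts, and take expectations. □

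Proof of the upper bound in Theorem 1: Let $\delta=n^{C-2d}$ be the factor in Lemma 9. We show by induction on $s=|S|\le n$ that
$$\operatorname{Var}_{\mu_S}f\le(s-1)\,\delta\,\mu_S(\Psi f).$$
This is trivial for $s=1$. Given $P_0$, the blocks are independent and uniform. The variance under a product measure is at most the sum of the expected variances in its factors. By induction,
$$\mathbb E\operatorname{Var}(f\mid P_0)\le(s-2)\,\delta\,\mu_S(\Psi f),$$
since $\sum_l(k_l-1)\le s-2$. Adding Lemma 9 completes the step.

Choose $d$ so that $n\delta\le1/2$ for all $n\ge2$. For $|S|=n$ and $f$ of mean zero, the term $\mu_S(f^2)$ can be moved to the left side. This gives
$$\operatorname{Var}_{\mu_S}f\le t\,\mu_S(\Gamma f).\tag{14}$$
The Dirichlet form of the walk is $\mu_S(\Gamma f)/(4\binom n2)$. So its spectral gap is at least $1/(2n^2t)$, which is an inverse polynomial. A lazy reversible chain with uniform stationary distribution on $N_n$ states satisfies $T_n(\epsilon)\le\lceil\mathrm{gap}^{-1}\ln(N_n/\epsilon)\rceil$ [14, Chapter 12]. Since $N_n\le2^{n^2}$, the upper bound follows. □

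### 8.2. Lower Bound

Proof of the lower bound in Theorem 1: We may assume that $n$ is large. Let $f$ count the $r$-bits. By symmetry its mean is less than $n^2/4$. Also, $\Gamma f$ is the number of available switches.

We first bound the variance from below. Mark a cause, and consider spines $X\,(r,F)\,X'\,(r,F')\,X''$ with the following properties:

- $X$ and $X'$ begin and end with colour $u$, and have types in $[0.005n,0.01n]^2$.
- $F$ and $F'$ have sizes in $[0.3n,0.32n]$.
- $X''$ begins with colour $u$.

By Lemma 2, the choices for each of $X,X'$ have total weight at least $n^{1/2}/C$. Those for each of $F,F'$ have total weight at least $n^{-1/2}/C$. Those for $X''$ have total weight at least $b_{n-1}/C$. The decomposition is unique, so these spines have probability at least $1/C$.

Each of $F,F',X''$ has at least $0.3n$ causes, and all bits between them are $r$. Thus $f\ge0.27n^2$ on this event, and $\operatorname{Var}f\ge n^4/C$.

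Next we count switches, using the local condition known from [3]. Suppose that $\pi(x,y)=c$ can be switched. Let $T_x$ and $T_y$ be the input subtrees containing $x$ and $y$ at their common gate.

If both subtrees are nontrivial, choose $x'\in T_x$ and $y'\in T_y$ with $\pi(x,x')=\pi(y,y')=\bar c$. The switch creates the forbidden $\bar c$-path $x',x,y,y'$. So we may assume $T_x=\{x\}$.

Suppose that $T_y$ is nontrivial and $y$ is not an input of its output gate. Choose $y'$ in another input of that gate, and $y''$ in the same input as $y$ with $\pi(y,y'')=c$. The switch creates the forbidden $\bar c$-path $x,y,y',y''$.

Two cases remain. In the first, $x$ and $y$ are inputs of the same gate, which holds for $2N_{n-1}$ patterns. In the second, the pattern is $X\,c\,\bar c$ with a block substituted for the mark, the two letters being $x$ and $y$. The number of such patterns is at most
$$C\,(n-2)!\,\rho^{-n}\sum_ka_kb_{n-2-k}=C\,(n-2)!\,\rho^{-n}b_{n-2}\le CN_n/n.$$
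So a given bit can be switched with probability at most $C/n$, and $\mu_S(\Gamma f)\le Cn$.

The spectral gap is therefore at most $C\,(n/n^2)/n^4=Cn^{-5}$. The claim follows from $T_n(1/4)\ge(\mathrm{gap}^{-1}-1)\ln2$ [14, Chapter 12]. □

## 9. Conclusion

The main result of this work is that single-bit revisions of full valid PCI patterns reach the uniform distribution over NATs in polynomial time. In particular, NAT space has no severe bottleneck under these revisions. By (14) applied to an indicator function, in any set containing at most half of all NATs, an inverse polynomial fraction of the members can leave the set by one switch.

The result does not extend to walks in which some bits are held fixed. Example 1 gives a partial pattern, with the four bits of $x$ missing, whose valid completions are not even connected by switches. The result also says nothing about sharply peaked score functions.

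Our upper exponent is not explicit, and the proof would give a very large value. Determining the true exponent, which is at least 5, remains open.
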